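\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\mo}{mo}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\SetKwInput{KwResult}{Initialization}

\begin{document}
\title{Minimax Regret of On-Line Extremum Seeking in Unknown Convection-Diffusion Fields with Nonnegative Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies on-line extremum seeking in a bounded convection-diffusion field with first-order decay, on a grid of $N$ cells with reflecting boundary. The diffusivity, the wind and the nonnegative sources are unknown. Only fixed bounds on the physical coefficients are given, and neither smoothness nor sparsity is required. For one agent, $K$ steps and a steady field, we determine the minimax regret in every dimension up to logarithmic factors. It is $K^{3/5}$, $K^{2/3}$ and $N^{10/27}K^{5/9}$ in dimensions one, two and three, whenever this is below the unstructured rate $\min\{K,\sqrt{NK}\}$. In higher dimensions it equals the unstructured rate. Thus, in the plane, refining the grid costs only logarithmic factors. We also treat changing planar fields sampled at a fixed period. With $I$ agents, $T=IK$, at most $s$ simultaneous sources and a known variation budget $V$, the minimax regret is the smaller of $\sqrt{sT}+(sV)^{1/3}T^{2/3}$ and $T^{2/3}+V^{1/4}T^{3/4}$, up to logarithmic factors. This statement assumes that the team is small compared with the effective number of sources, and its lower bound is proved on sufficiently fine grids whose side is a power of three.
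\end{abstract}

\section{Introduction}
In pollution monitoring, a team of mobile sensors must find the places where an unknown concentration field is largest and stay at them as the field evolves. Gradient based methods may stop at a local maximum, and Gaussian process methods impose a smoothness that concentrated emitters do not have. This has motivated bandit methods that treat every cell of a grid as a candidate \cite{rolf,du21}.

The starting point of this paper is the work of Du, Qian, Claudel and Sun \cite{du21}. They combine a Kalman filter with cell-wise confidence bounds and prove regret $\mathcal O(\sqrt K\log K)$ over $K$ steps for known linear dynamics. Their later work \cite{du23} allows disturbances of total size $B_K$ inside known nominal dynamics and obtains $\widetilde{\mathcal O}(N^2B_K^{1/3}K^{2/3})$. Both guarantees are polynomial in the number $N$ of cells. So are the rates $\sqrt{NK}$ and $(NV)^{1/3}K^{2/3}$ of unstructured bandits with static means or with variation $V$ \cite{ls,bgz}. However, the application in \cite{du21} is a planar convection-diffusion equation with three emitters, in which $N$ is merely a discretization parameter. This raises a basic question: can the equation replace the smoothness assumption, and remove the polynomial dependence on the grid, even when its coefficients are unknown?

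Existing results on structured bandits do not answer this question. For $\beta$-H\"older rewards in dimension $d$ the regret is about $K^{(d+\beta)/(d+2\beta)}$ \cite{liu}, and a Besov class is no easier than the H\"older class into which it embeds \cite{singh}. Planar fields with point sources have no common modulus of continuity, so these results give nothing. Sparse linear bandits need a known dictionary, and in general they retain a polynomial dependence on the ambient dimension \cite{ls}. The guarantees for multimodal bandits in \cite{rc} are asymptotic for a fixed set of arms. Physics-informed optimization \cite{pinn} uses a known equation together with kernel assumptions.

We show that the answer depends sharply on the dimension. In the plane, arbitrary nonnegative sources in an unknown rough medium are no harder, up to logarithms, than twice differentiable fields. For one agent and a steady field the regret is $\widetilde\Theta(K^{2/3})$ on fine grids, and it improves to $\widetilde{\mathcal O}(\sqrt{sK})$ when there are $s$ sources. In three dimensions the medium can conceal a source, and the rate $N^{10/27}K^{5/9}$ appears. From dimension four on, the equation gives at most a logarithmic advantage. For the plane we also determine the dependence on the size of the team and on the variation of the field, in the parameter range of Theorem~\ref{thm:plane}. In all these statements the physical bounds and the sampling period stay fixed as the grid is refined.

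Two facts drive the algorithm. First, a field with nonnegative sources cannot have a high peak in a box if it is nearly constant \emph{on average} around that box. Random measurements can therefore certify that a box hides no peak. Second, the energy of the field between two nearby levels is small, so few near-optimal boxes fail this test.

Several ingredients come from earlier work. These are adaptive refinement \cite{ksu}, accepting and rejecting arms around the $I$-th largest value \cite{bwv}, restarting under a variation budget \cite{bgz}, and spreading a test over dyadic precisions as in property testing \cite{bry}. The use of a shape constraint to certify flatness is in the spirit of convex bandits \cite{afhkr}. The energy estimates use the test function methods of Moser \cite{moser} and Stampacchia \cite{stamp}. To our knowledge, the resulting algorithm, its regret bounds, and the lower bound constructions for three-dimensional media and for sparse planar sources are new.

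Section II states the model, and Section III presents the algorithm and its regret. Section IV gives the matching minimax results. Section V concludes, and all proofs are collected in the Appendix.

\section{Problem Statement}
\subsection{Multi-Agent Extremum Seeking}
Let $\cS=\{1,\dots,D\}^d$ with $D\ge2$ and $N=D^d$. We write $x\sim y$ for nearest neighbors. At each step $k=1,\dots,K$, each of $I\le N$ agents selects a cell $p_k[i]$ and observes
\[
z_k^i=\phi_k(p_k[i])+n_k^i,
\]
where the $n_k^i$ are independent standard Gaussian variables. As in \cite{du21}, the agents relocate freely between steps, pool their measurements, and collect the field value of each distinct occupied cell. Thus
\[
F_k(p)=\sum_{x\in\{p[1],\dots,p[I]\}}\phi_k(x),
\]
and the regret against the moving extremum is
\[
R_K=\sum_{k=1}^K\Big(\max_{p\in\cS^I}F_k(p)-F_k(p_k)\Big).
\]

\subsection{The Unknown Environment}
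The field is sampled with period $\tau>0$, that is, $\phi_k=\phi(k\tau)$. It is continuous in time and evolves by
\begin{align}
\dot\phi(t)&=D^2\big(L_t\phi(t)+q_t\big)-\gamma_t\phi(t),\label{eq:model}\\
(L_tf)(x)&=\sum_{y\in\cS,\ y\sim x}\kappa_t(x,y)\big(f(y)-f(x)\big).\nonumber
\end{align}
This is a finite difference form of
\[
\partial_t\phi=\nabla\cdot(a\nabla\phi)-\mathbf u\cdot\nabla\phi-\gamma\phi+\text{sources}
\]
on the unit cube with reflecting boundary. The sampled field obeys a linear time-varying recursion with an input, and both the transition matrices and the input are unknown.

\begin{assumption}\label{as:1}
The functions $\kappa_t,\gamma_t,q_t$ are fixed in advance and piecewise continuous in $t$. There are known constants $\lambda\ge1$ and $U,\Gamma\ge0$ such that, for all $t\ge0$ and $x\sim y$,
\begin{gather}
\lambda^{-1}\le\kappa_t(x,y)\le\lambda,\quad
|\kappa_t(x,y)-\kappa_t(y,x)|\le\frac UD,\label{eq:rates}\\
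\Gamma/\lambda\le\gamma_t(x)\le\lambda\Gamma,\quad q_t(x)\ge0,\quad 0\le\phi(t)\le1.\nonumber
\end{gather}
\end{assumption}

Here $U$ bounds the P\'eclet number and $\Gamma$ is the dimensionless decay rate. Diffusivity and wind may change arbitrarily from cell to cell within these bounds.

The environment has \emph{at most $s$ sources} if every $q_t$ has at most $s$ nonzero entries. Their positions may change with $t$, and $s=\infty$ imposes no restriction. The \emph{variation} on a time interval is the integral of $\|\dot\phi(t)\|_\infty$ over it. A field with zero variation is \emph{steady}.

Fix a confidence level $\delta\in(0,1]$ and put $\Lambda=\log(4NK/\delta)$. The letters $C,c$ denote positive constants that depend only on $\lambda$ and $d$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$.

\section{An Adaptive On-Line Framework}
In this section $d\le3$. The dimension enters through
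\[
\rho_\ell=1\ \ (d\le2),\qquad \rho_\ell=\ell\ \ (d=3).
\]

\subsection{A Certificate of Flatness}
Let $\ell\le D$ be a power of two. A \emph{tile} of size $\ell$ is a nonempty set $Q=\cS\cap\prod_{i=1}^d(m_i\ell,(m_i+1)\ell]$ with integers $m_i$. Its \emph{halo} $Q^+$ consists of the cells within sup-distance $\ell$ of $Q$. A halo is a box with sides between $\ell$ and $3\ell$. Each cell lies in at most $3^d$ halos of tiles of a given size. For $A\subset\cS$, define the oscillation and the mean oscillation by
\begin{align*}
\osc_Af&=\max_{x,y\in A}|f(x)-f(y)|,\\
\mo_Af&=|A|^{-2}\sum_{x,y\in A}|f(x)-f(y)|.
\end{align*}
Sampling gives access to the second quantity, whereas extremum seeking needs the first. The next proposition connects them.

\begin{proposition}\label{prop:flat}
Let $L$ have rates satisfying \eqref{eq:rates}, and let $Q$ be a tile of size $\ell$ with $U\ell\le D$. Let $\Omega>0$ and $\zeta\in(0,1]$. Suppose that $\osc_{Q^+}f\le\Omega$, that $\mo_{Q^+}f\le\zeta\Omega$, and that $-Lf\ge-\zeta\Omega/\ell^2$ on $Q^+$. Then
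\[
(\osc_Qf)^2\le C\,\Omega^2\rho_\ell\,\zeta\log^2(2/\zeta)\log N .
\]
\end{proposition}
\begin{IEEEproof}
See Section~\ref{app:flat}.
\end{IEEEproof}

We turn this into a test. Let $\eta$ be the largest power of two not exceeding $c_0\Lambda^{-4}$, where $c_0$ is a sufficiently small constant, and put $\eta_\ell=\eta/\rho_\ell$. To \emph{probe} a cell at precision $\beta$ means to average $\lceil128\Lambda/\beta^2\rceil$ fresh measurements there. The \emph{test} of a tile $Q$ of size $\ell$ at accuracy $\eps$ has two parts.
\begin{enumerate}
\item[(T1)] For each $u\in\{1,\frac12,\dots,\eta_\ell\}$, draw $\lceil8\Lambda u/\eta_\ell\rceil$ independent uniform pairs from $Q^+\times Q^+$ and probe their cells at precision $u\eps$. Require that, for each $u$, at most a fraction $\eta_\ell/u$ of the pairs have results differing by more than $u\eps$.
\item[(T2)] Probe one cell of $Q$ at precision $\eps$, and call the result $a_Q$. Require that
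$\lambda\Gamma(a_Q+97\eps)\ell^2/D^2\le\eta_\ell\eps$.
\end{enumerate}
The tile \emph{passes} if both requirements hold. Part (T1) controls the mean oscillation. Part (T2) ensures that decay is too weak to conceal a source at this scale.

\subsection{The On-Line Extremum Seeking Algorithm}
The horizon is divided in advance into epochs, and Algorithm~\ref{alg} is restarted in each of them. For an epoch of $B$ steps, put
\[
P=1+U^2+\Gamma+\frac1{B\tau},
\]
and let $\ell_0$ be the largest power of two not exceeding $\max\{1,D/\sqrt P\}$. The algorithm keeps a set $\cA_j$ of accepted cells and a set $\cU_j$ of undecided cells. All other cells are rejected.

\begin{algorithm}[t]
\caption{Extremum Seeking by Certified Tiles}\label{alg}
\KwResult{Put $\eps_j=2^{-j}$ for all integers $j$. Put $\cA_j=\emptyset$ and $\cU_j=\cS$ for $j\le0$.}
\For{phases $j=0,1,2,\dots$ until the epoch ends}{
\textbf{Step 1} (\emph{Parking}): Keep one agent on each cell of $\cA_{j-2}$. The others are scouts.

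\smallskip
\textbf{Step 2} (\emph{Refining}): List the tiles of size $\ell_0$ that meet $\cU_j$. For $\ell=\ell_0,\ell_0/2,\dots,2$, test at accuracy $\eps_j$ each listed tile of size $\ell$ with $Q^+\subset\cU_{j-2}$. If it passes, set $\widehat f_j=a_Q$ on $Q\cap\cU_j$. Split every other listed tile of size $\ell$, by listing its subtiles of size $\ell/2$ that meet $\cU_j$. Finally, define $\widehat f_j$ on each listed tile of size $1$ by a probe at precision $\eps_j$.

\smallskip
\textbf{Step 3} (\emph{Classifying}): Let $\widehat\theta_j$ be the $(I-|\cA_j|)$-th largest value of $\widehat f_j$ on $\cU_j$. Set
\begin{align*}
\cA_{j+1}&=\cA_j\cup\{x\in\cU_j:\widehat f_j(x)>\widehat\theta_j+4\eps_j\},\\
\cU_{j+1}&=\{x\in\cU_j:|\widehat f_j(x)-\widehat\theta_j|\le4\eps_j\}.
\end{align*}
}
\end{algorithm}

Requests with the same phase, tile size and precision form a \emph{batch}. The scouts work through a batch in parallel rounds and probe each distinct requested cell once. Idle scouts wait on distinct unoccupied cells of $\cU_{j-2}$. This is always possible, because Step 3 preserves $|\cA_j|<I\le|\cA_j|+|\cU_j|$ whatever the measurements are.

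\begin{theorem}\label{thm:upper}
Let $d\le3$, let Assumption~\ref{as:1} hold, and suppose that there are at most $s\le\infty$ sources. With probability at least $1-\delta$, the following holds in all epochs. If an epoch has length $B$ and variation $v$, then its regret satisfies, for every $\eps\in(0,1]$,
\begin{equation}\label{eq:upper}
R_{\rm epoch}\lesssim\frac{M(\eps)}{\eps}+IB\,(\eps+\rho_Dv),
\end{equation}
where $M(\eps)=I\rho_D^2+\min\{N,M_d(\eps)\}$ and
\begin{gather*}
M_1(\eps)=(P/\eps)^{1/2},\qquad M_2(\eps)=\min\{P/\eps,\ s+P\},\\
M_3(\eps)=N^{5/6}(P/\eps)^{1/4}.
\end{gather*}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{app:upper}.
\end{IEEEproof}

The quantity $M(\eps)$ is the effective number of arms at accuracy $\eps$. Algorithm~\ref{alg} uses neither $s$ nor $v$, and it never estimates the medium.

\begin{remark}
Suppose that $d=2$, that $\Gamma>0$, and that the coefficients and sources are constant in time, while the initial field is arbitrary. Then $\dot\phi$ solves the homogeneous equation, and the maximum principle gives $\|\dot\phi(t)\|_\infty\le\lambda(8N+\Gamma)e^{-\Gamma t/\lambda}$. Take epochs of lengths $1,2,4,\dots$ and bound the first $\mathcal O(\log N)$ steps trivially. For fixed $\lambda,U,\Gamma,\tau$, Theorem~\ref{thm:upper} then gives $R_K=\widetilde{\mathcal O}(\sqrt{(s+I)IK})$.
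\end{remark}

\section{Minimax Optimality}
Fix $\lambda\ge2$ and $U\ge0$, and let $\Gamma=\tau=1$. Consider all environments that satisfy Assumption~\ref{as:1}, have at most $s$ sources, and have variation at most $V$ on $[0,K]$. Let $\mathcal R^\star$ be the infimum over all policies of the supremum of $\E R_K$ over this class. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\log(NK)$ and constants depending on $\lambda,U,d$.

\begin{theorem}\label{thm:dim}
Let $I=1$, $V=0$ and $s=\infty$. For every $d\ge1$, every $D$ above a constant depending on $d$, and every $K\ge1$,
\[
\mathcal R^\star=\widetilde\Theta\big(\min\{K,\ \sqrt{NK},\ r_d\}\big),
\]
where
\[
r_1=K^{3/5},\quad r_2=K^{2/3},\quad r_3=N^{10/27}K^{5/9},
\]
and $r_d=\infty$ for $d\ge4$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{app:dim}.
\end{IEEEproof}

In dimension three, $r_3$ is the smallest term for $N^{5/6}\le K\le N^{7/3}$. The next theorem treats teams and changing fields in the plane, which is the geometry of the application in \cite{du21}.

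\begin{theorem}\label{thm:plane}
Let $d=2$, $T=IK$, $V\ge0$ and $1\le s\le\infty$. Let $\eps_\star$ be the unique positive solution of
\begin{equation}\label{eq:star}
T\eps^2=\min\{s,1/\eps\}\,(1+V/\eps),
\end{equation}
and put $\mu=\min\{s,1/\eps_\star\}$. Up to absolute constants, $T\eps_\star$ equals
\[
\min\big\{\sqrt{sT}+(sV)^{1/3}T^{2/3},\ \ T^{2/3}+V^{1/4}T^{3/4}\big\}.
\]
\begin{enumerate}
\item If $\mu\ge I$, then Algorithm~\ref{alg} with $\delta=1/T$ and $1+\lfloor V/\eps_\star\rfloor$ epochs of nearly equal length has $\E R_K=\widetilde{\mathcal O}(T\eps_\star)$.
\item If $\mu\ge144I$, $N\ge9\mu$ and $D$ is a power of three, then $\mathcal R^\star\ge cT\eps_\star/\log N$. This holds even if the medium is known, homogeneous and windless.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{app:plane}.
\end{IEEEproof}

\section{Conclusion}
Under fixed bounds on the medium, nonnegativity of the sources can replace smoothness in planar extremum seeking, and the grid size then enters the regret only through logarithms. In three dimensions a polynomial dependence on the grid is unavoidable, and we determined it for one agent and steady fields.

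The results have limits. They do not contain the theorem of \cite{du21}, which permits rapidly moving fields when the dynamics are known. For teams or changing fields outside the plane we prove no matching lower bound. The powers of the logarithms are large, and we make no claim about numerical performance. Absorbing boundaries and adaptation to an unknown $V$ are left for future work.

\section{Appendix}
For an edge $e=\{x,y\}$ with any fixed orientation, write $\nabla g=g(x)-g(y)$. Let $\cE_A(g)$ be the sum of $|\nabla g|^2$ over the edges inside $A$, and let $\cE=\cE_\cS$. Put $\bar\kappa_e=(\kappa(x,y)+\kappa(y,x))/2$. The edge $e$ contributes $\nabla g\,[\kappa(x,y)h(x)-\kappa(y,x)h(y)]$ to the Euclidean inner product $\langle h,-Lg\rangle$. Hence \eqref{eq:rates} gives
\begin{multline}\label{eq:sbp}
\Big|\langle h,-Lg\rangle-\sum_e\bar\kappa_e\nabla g\nabla h\Big|\\
\le\frac U{2D}\sum_e|\nabla g|\,|h(x)+h(y)|.
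\end{multline}
We also use $\sum_e|\nabla g|\le\sqrt{dN\cE(g)}$ and the following standard lattice inequalities.

\begin{lemma}\label{lem:res}
Let $d\le3$, and let $A\subset\cS$ be a box with sides between $\ell$ and $3\ell$. Then
\begin{align*}
(\osc_Ag)^2&\le C\rho_\ell\log N\cdot\ell^{2-d}\cE_A(g),\\
(\mo_Ag)^2&\le C\ell^{2-d}\cE_A(g).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Join $x\in A$ to each $y\in A$ by a monotone lattice path within bounded distance of the segment $[x,y]$. An edge at distance $r$ from $x$ lies on at most $C\ell^d(1+r)^{1-d}$ of these paths. If $\bar g$ is the mean of $g$ on $A$, it follows that
\[
|g(x)-\bar g|\le C\sum_{e\subset A}|\nabla g|\,(1+\operatorname{dist}(e,x))^{1-d}.
\]
The squared weights sum to at most $C\ell$, $C\log N$ and $C$ for $d=1,2,3$. The Cauchy-Schwarz inequality gives the first claim. Averaging over $x$ instead gives $\mo_Ag\le C\ell^{1-d}\sum_{e\subset A}|\nabla g|$, and the Cauchy-Schwarz inequality gives the second.
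\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:flat}}\label{app:flat}
Let $g=(f-\bar f)/\Omega$, where $\bar f$ is the mean of $f$ on $Q^+$. On $Q^+$ we have $|g|\le1$ and $-Lg\ge-\zeta/\ell^2$, and $\sum_{Q^+}|g|\le C\zeta\ell^d$.

Let $\chi(x)=(1-\operatorname{dist}_\infty(x,Q)/\ell)_+$. Then $|\nabla\chi|\le1/\ell$, and every edge with an endpoint in $\{\chi>0\}$ lies in $Q^+$. Define
\[
\Psi(z)=\int_z^1\frac{dt}{|t|+\zeta},\qquad \Phi=2\log(1+1/\zeta)\ge1,
\]
so that $0\le\Psi\le\Phi$ on $[-1,1]$. Let $h=\chi^2\Psi(g)$, extended by zero outside $Q^+$. Since $h\ge0$,
\begin{equation}\label{eq:lowtest}
\langle h,-Lg\rangle\ge-C\Phi\zeta\ell^{d-2}.
\end{equation}

Orient each edge of $Q^+$ so that $\chi_e:=\chi(x)\ge\chi(y)$, and put $w_e=(|g(x)|+|g(y)|+\zeta)^{-1}\ge1/3$. Between $g(x)$ and $g(y)$ we have $-\Psi'\ge w_e$. The identity $\nabla h=\chi_e^2\nabla\Psi(g)+\Psi(g(y))\nabla(\chi^2)$ therefore gives
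\[
\nabla g\nabla h\le-\chi_e^2w_e|\nabla g|^2+2\Phi\ell^{-1}\chi_e|\nabla g|.
\]
Because $U/D\le1/\ell$, the right side of \eqref{eq:sbp} is at most $\Phi\ell^{-1}\sum_e\chi_e|\nabla g|$. Put $X=\sum_e\chi_e^2w_e|\nabla g|^2$, and note that $\sum_ew_e^{-1}\le C\zeta\ell^d$. By \eqref{eq:sbp}, \eqref{eq:lowtest} and the Cauchy-Schwarz inequality,
\[
X\le C\Phi\zeta\ell^{d-2}+C\Phi\sqrt{X\zeta\ell^{d-2}}.
\]
Thus $X\le C\Phi^2\zeta\ell^{d-2}$. Since $\nabla(\chi g)=\chi_e\nabla g+g(y)\nabla\chi$,
\[
\cE_{Q^+}(\chi g)\le6X+C\ell^{-2}\sum_{Q^+}g^2\le C\Phi^2\zeta\ell^{d-2}.
\]
Apply Lemma~\ref{lem:res} to $\chi g$ on $Q^+$. As $\chi g=g$ on $Q$, the proposition follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix an epoch with steps $k_0+1,\dots,k_0+B$ and variation $v$ on $[k_0\tau,(k_0+B)\tau]$. At some time in this interval, \eqref{eq:model} holds and $\|\dot\phi\|_\infty\le v/(B\tau)$. Let $f$ be the field at that time. It is deterministic and satisfies $\|\phi_k-f\|_\infty\le v$ throughout the epoch. With the coefficients of that time,
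\begin{equation}\label{eq:snap}
-Lf=q-D^{-2}(\gamma f+r),\qquad\|r\|_\infty\le Pv.
\end{equation}
Let $\theta$ be the $I$-th largest value of $f$, counted with multiplicity. We first bound the energy of $f$ near this level.

\begin{lemma}\label{lem:band}
Let $\omega>0$, suppose that $v\le\min\{1,\omega\}$, and put $g=\min\{(f-\theta+\omega)_+,2\omega\}$. Then
\begin{equation}\label{eq:dense}
\cE(g)\le C\omega PD^{d-2}.
\end{equation}
If $d=2$ and $s<\infty$, there is a set $Z$ with $|Z|\le s+5I$ and
\begin{equation}\label{eq:sparse}
\cE(g)+\frac\Gamma N\sum_{x\notin Z}f(x)g(x)\le C\omega^2(s+I+P).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Pair \eqref{eq:snap} with $2-f\in[1,2]$. Since $q\ge0$, \eqref{eq:sbp} gives
\[
\sum_xq(x)-CPD^{d-2}\le-\frac{\cE(f)}\lambda+\frac{2U}D\sqrt{dN\cE(f)}.
\]
Hence $\sum_xq(x)+\cE(f)\le CPD^{d-2}$. Now pair \eqref{eq:snap} with $g\in[0,2\omega]$ and use $\nabla f\nabla g\ge|\nabla g|^2$. This gives
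\[
\frac{\cE(g)}\lambda\le2\omega\Big(\sum_xq(x)+PD^{d-2}+\frac UD\sqrt{dN\cE(f)}\Big),
\]
which proves \eqref{eq:dense}.

For \eqref{eq:sparse}, let $Z$ consist of the support of $q$, the cells with $f>\theta$, and the neighbors of the latter. Let $x\notin Z$ with $g(x)>0$. Then $g=f-\theta+\omega$ at $x$, and $g\ge f-\theta+\omega$ at its neighbors. So $-Lg(x)\le-Lf(x)$. By \eqref{eq:snap}, at every cell outside $Z$,
\[
g\cdot(-Lg)+\gamma fg/N\le2P\omega^2/N.
\]
On $Z$ we have $g\cdot(-Lg)\le16\lambda\omega^2$. On the other hand, \eqref{eq:sbp} gives
\[
\langle g,-Lg\rangle\ge\frac{\cE(g)}\lambda-2U\omega\sqrt{2\cE(g)}\ge\frac{\cE(g)}{2\lambda}-4\lambda U^2\omega^2.
\]
Summing the two pointwise bounds and using $\gamma\ge\Gamma/\lambda$ proves \eqref{eq:sparse}.
\end{IEEEproof}

\emph{The good event.} For a tested tile, let $\pi(t)$ be the fraction of all pairs in $Q^+\times Q^+$ with $|f(x)-f(y)|>t$. Let $\widehat\pi_u(t)$ be the same fraction among the pairs drawn for the value $u$. The good event requires the following in all epochs. The mean noise of each completed probe at precision $\beta$ is at most $\beta/8$ in absolute value. For every test and every $u$,
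\begin{align}
\pi(3u\eps/2)>2\eta_\ell/u&\ \Rightarrow\ \widehat\pi_u(3u\eps/2)>\eta_\ell/u,\label{eq:g1}\\
\pi(u\eps/2)<\eta_\ell/(2u)&\ \Rightarrow\ \widehat\pi_u(u\eps/2)\le\eta_\ell/u.\label{eq:g2}
\end{align}
Given the past, the condition on a probe fails with probability at most $2e^{-\Lambda}$. By the Chernoff bounds, each implication fails with probability at most $e^{-\Lambda}$. There are at most $NK$ probes. At most $K$ batches are started, and each involves at most $N$ tiles. So the good event has probability at least $1-4NKe^{-\Lambda}=1-\delta$, and we assume it from now on.

Call phase $j\ge0$ \emph{valid} if $\eps_j\ge8\rho_Dv/\eta$. In a valid phase, each probe at precision $\beta$ returns the value of $f$ to within $\beta/4$.

\begin{lemma}\label{lem:inv}
If all phases before $j$ are valid and completed, then
\begin{equation}\label{eq:inv}
\begin{aligned}
f&>\theta+4\eps_j&&\text{on }\cA_j,\\
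|f-\theta|&\le12\eps_j&&\text{on }\cU_j,\\
f&<\theta-4\eps_j&&\text{elsewhere.}
\end{aligned}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The claim is trivial for $j\le0$. Assume it for all indices up to $j$. Let phase $j$ be valid and completed, and write $\eps=\eps_j$.

Consider a tile that passes. Its halo lies in $\cU_{j-2}$, so $\osc_{Q^+}f\le\Omega:=96\eps$. By (T1) and \eqref{eq:g1}, $\pi(3u\eps/2)\le2\eta_\ell/u$ for every $u$ used. Integrating the nonincreasing function $\pi$ over $[0,\Omega]$ gives
\[
\mo_{Q^+}f\le\zeta\Omega,\qquad\zeta=\eta_\ell\big(3+\log_2(1/\eta_\ell)\big).
\]
On $Q^+$ we have $f\le a_Q+97\eps$. A tested tile has $\ell\ge2$, hence $P\ell^2\le D^2$. So \eqref{eq:snap} and (T2) give
\[
-\ell^2Lf\ge-\eta_\ell\eps-v\ge-\zeta\Omega\quad\text{on }Q^+.
\]
For small $c_0$ we have $\zeta\le1$, and Proposition~\ref{prop:flat} applies. Since $\log(2/\eta_\ell)\le C\Lambda\log(2/c_0)$, it yields
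\[
(\osc_Qf)^2\le C\eps^2c_0\log^3(2/c_0).
\]
We fix $c_0$ so that this is at most $\eps^2/4$.

Every cell of $\cU_j$ lies in a tile that passes or is probed directly. Hence $|\widehat f_j-f|\le\eps$ on $\cU_j$. By \eqref{eq:inv}, $\theta$ is the $(I-|\cA_j|)$-th largest value of $f$ on $\cU_j$, so $|\widehat\theta_j-\theta|\le\eps$. Newly accepted cells thus have $f>\theta+2\eps$, newly rejected cells have $f<\theta-2\eps$, and the cells of $\cU_{j+1}$ have $|f-\theta|\le6\eps$. This is \eqref{eq:inv} for $j+1$.
\end{IEEEproof}

\begin{lemma}\label{lem:work}
In a valid phase $j$, completed or not, the number of steps multiplied by the number of scouts is $\lesssim M(\eps_j)/\eps_j^2$.
\end{lemma}
\begin{IEEEproof}
Write $\eps=\eps_j$, and let $g$ be the function of Lemma~\ref{lem:band} with $\omega=64\eps$. On $\cU_{j-2}$ we have $g=f-\theta+\omega\ge16\eps$. Let $n_\ell$ be the number of listed tiles of size $\ell$. Always $n_\ell\le(2D/\ell)^d$. We claim that
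\begin{equation}\label{eq:count}
n_\ell\lesssim\rho_\ell^2(D/\ell)^{d-2}P/\eps,
\end{equation}
and that $n_\ell\lesssim s+I+P$ if $d=2$. Both hold for $\ell=\ell_0$, because $(D/\ell_0)^2\le4P$. A split tile has at most $2^d$ children, so it suffices to prove the same bounds for the number of split tiles of size $\ell$. A tile is split for one of three reasons.

(a) \emph{Its halo is not contained in $\cU_{j-2}$.} By \eqref{eq:inv}, the halo contains a cell with $|f-\theta|\le12\eps$ and a cell with $|f-\theta|>16\eps$. Thus $\osc_{Q^+}g\ge4\eps$.

(b) \emph{It is tested and fails (T1).} Then $\widehat\pi_u(u\eps/2)>\eta_\ell/u$ for some $u$. By \eqref{eq:g2}, $\mo_{Q^+}g=\mo_{Q^+}f\ge\eta_\ell\eps/4$.

In both cases Lemma~\ref{lem:res} gives $\eps^2\lesssim\rho_\ell^2\ell^{2-d}\cE_{Q^+}(g)$. The halos have bounded overlap, so the number of these tiles is $\lesssim\rho_\ell^2\ell^{2-d}\cE(g)/\eps^2$. Both bounds follow from Lemma~\ref{lem:band}.

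(c) \emph{It is tested and fails (T2).} Since $a_Q+97\eps\le99$, this forces $(D/\ell)^2\lesssim\rho_\ell P/\eps$. In that case the number of all tiles of size $\ell$ satisfies \eqref{eq:count}. For the second bound let $d=2$ and $s<\infty$. On $Q^+$ we have $a_Q+97\eps\le f+194\eps$ and $g\ge\eps$. Failure of (T2) therefore implies
\[
\frac\Gamma N\sum_{Q^+}\big(fg+194\eps^2\big)\ge\eta\eps^2/\lambda.
\]
At most $9|Z|$ halos meet $Z$. Summing over the others and using \eqref{eq:sparse} and $\Gamma\le P$ shows that their number is $\lesssim s+I+P$. This proves the claim.

The batch of size $\ell$ and precision $u\eps$ requests $\lesssim n_\ell u\rho_\ell$ cells. Its last round has fewer than $I$ idle scouts. Since $1/u\lesssim\rho_\ell$, the number of scout-steps it uses is
\[
\lesssim\frac{n_\ell u\rho_\ell+I}{(u\eps)^2}\lesssim\frac{(n_\ell+I)\rho_\ell^2}{\eps^2}.
\]
There are $\lesssim1$ batches in the phase, and $n_\ell\rho_\ell^2\le CN$. It remains to bound $n_\ell\rho_\ell^2$ in each dimension. For $d=1$,
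\[
n_\ell\lesssim\min\{D/\ell,\ \ell P/(D\eps)\}\le(P/\eps)^{1/2}.
\]
For $d=2$ the claim gives $n_\ell\lesssim I+M_2(\eps)$. For $d=3$,
\[
n_\ell\ell^2\lesssim\min\Big\{\frac N\ell,\frac{\ell^3DP}\eps\Big\}\le N^{3/4}\Big(\frac{DP}\eps\Big)^{1/4}=M_3(\eps).
\]
This completes the proof.
\end{IEEEproof}

We now bound the regret. Suppose first that $8\rho_Dv/\eta\le\eps\le1$, and let $J$ be the largest index with $\eps_J\ge\eps$. The phases $0,\dots,J$ are valid.

Let $i\le\min\{j-2,J\}$. During phase $j$ the agents occupy $\cA_i$ and $I-|\cA_i|$ distinct cells of $\cU_i$. By \eqref{eq:inv}, a best set of $I$ cells for $f$ has the same form. So the regret of one step, evaluated on $f$, is at most $24\eps_i(I-|\cA_i|)$.

For $j\le J$ take $i=j-2$. Each scout-step then costs at most $96\eps_j$. By Lemma~\ref{lem:work}, and since $M$ is nonincreasing, these phases cost in total
\[
\lesssim\sum_{j=0}^JM(\eps_j)/\eps_j\le2M(\eps)/\eps.
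\]
For $j>J$ take $i=J-1$. Each step then costs at most $96I\eps$, whether or not its phase is valid. Replacing $f$ by $\phi_k$ adds at most $2IBv$. This proves \eqref{eq:upper} in the present case.

If $\eps<\eps':=8\rho_Dv/\eta\le1$, apply this result with $\eps'$ and use $M(\eps')/\eps'\le M(\eps)/\eps$. If $\eps'>1$, the trivial bound $IB\le IB\eps'$ suffices. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:dim}}\label{app:dim}
Put $m_1(\eps)=\eps^{-1/2}$, $m_2(\eps)=\eps^{-1}$, $m_3(\eps)=N^{5/6}\eps^{-1/4}$, and $m_d=\infty$ for $d\ge4$. Let $\bar\eps$ be the smaller of $1$ and the solution of $K\eps^2=\min\{N,m_d(\eps)\}$. Then
\[
K\bar\eps=\min\{K,\sqrt{NK},r_d\}.
\]
The upper bound is trivial if $\bar\eps=1$. Otherwise, for $d\le3$, it is Theorem~\ref{thm:upper} with one epoch, $\delta=1/K$ and $\eps=\bar\eps$. For $d\ge4$ it is the bound $\widetilde{\mathcal O}(\sqrt{NK})$ of UCB for $N\le K$ Gaussian arms with means in $[0,1]$ \cite{ls}.

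The lower bound uses a standard change of measure.

\begin{lemma}\label{lem:needle}
Let $\osc_\cS f_0\le\eps/4$. Let $(\nu_y)_{y\in Y}$, with $Y\subset\cS$, satisfy $|\nu_y|\le1$, $\nu_y(y)\ge3/4$, and
\[
|Y|^{-1}\sum_{y\in Y}\nu_y(x)^2\le1/m\quad\text{for all }x.
\]
If $m\ge64$ and $K\eps^2\le m/16$, then every one-agent policy has expected regret at least $\eps K/4$ on one of the fields $f_y=f_0+\eps\nu_y$.
\end{lemma}
\begin{IEEEproof}
All quantities are averaged over $y$. The relative entropy of the history under $f_0$ with respect to that under $f_y$ is at most $K\eps^2/(2m)\le1/32$. By Pinsker's inequality the total variation distance is at most $1/8$. Under $f_0$, the mean of $\sum_k|\nu_y(p_k)|\in[0,K]$ is at most $K/\sqrt m\le K/8$. Under $f_y$ it is therefore at most $K/4$. Comparing with the cell $y$ gives regret at least $\eps K(3/4-1/4-1/4)$.
\end{IEEEproof}

Take $\gamma\equiv1$, and let $\Delta$ be the operator with $\kappa\equiv1$. A function $f$ with values in $[0,1]$ is an admissible steady field if $q=D^{-2}f-Lf\ge0$ for some symmetric rates in $[1/2,1]$. For every $\eps$ below a small constant and every $D$ above a large constant, we construct admissible fields $f_y$ as in Lemma~\ref{lem:needle} with
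\[
m\ge\max\big\{64,\ c\min\{N,m_d(\eps)\}/\log N\big\}.
\]
The choice $\eps=c'\bar\eps/\sqrt{\log N}$ with small $c'$ then proves the theorem. Let $\cS_0=\cS\cap[D/4,3D/4]^d$.

\emph{Dimensions one and two.} This is the usual smooth bump construction. Let $f_0=1/2$, $Y=\cS_0$ and $w=\lceil7\sqrt\eps D\rceil$, and put
\[
\nu_y(x)=\prod_{i=1}^d\big(1-(x_i-y_i)^2/w^2\big)_+^2.
\]
The supports avoid the boundary, and $\Delta\nu_y\le8d/w^2$. Hence $\Delta f_y\le1/(2D^2)$ for $d\le3$, and $f_y$ is admissible. We may take $m=cN/w^d$, which is at least $c\min\{N,\eps^{-d/2}\}$ after decreasing $c$. This settles $d\le2$. It also settles $d=3$ when $\sqrt\eps D$ is bounded by a constant, since then $m\ge cN$.

\emph{Dimension three.} Now let $w=\lfloor\sqrt\eps D\rfloor$ and $\ell=\lceil C_1\sqrt w\rceil$, where $C_1$ is a large constant. By the previous case we may assume that $w$ is large compared with $C_1^2$, so that $2\ell<w/2$. Since $\eps$ is small, $w\le D/100$.

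The construction has three parts: a background generated by sheets of sources, a point source whose far field is cancelled by a nearby sink, and a change of the medium that removes this sink.

For the background, let $r(x)$ be the distance from $x_1$ to $2w\mathbb Z$. Reset $r(x)=0$ when $x_1$ exceeds the largest multiple of $2w$ in $[0,D]$. Put
\[
f_0(x)=\frac12+\frac{r(x)^2}{16D^2}.
\]
Then $\osc_\cS f_0\le\eps/16$. Call the planes $\{r=w\}$ sheets. Direct computation, including at the boundary, gives
\begin{equation}\label{eq:slack}
D^{-2}f_0-\Delta f_0\ge\frac5{16D^2}+\frac w{8D^2}\mathbf 1_{\{r=w\}}.
\end{equation}

For the point source, let $G$ be the Green function of $\mathbb Z^3$, normalized by $-\Delta G=\mathbf 1_{\{0\}}$. It satisfies $0<G\le G(0)$ and $G(x)=(4\pi|x|)^{-1}+\mathcal O(|x|^{-3})$ \cite[Thm.~4.3.1]{ll}. Hence $G(x)\le C/(1+|x|)$ and $|\nabla G(x)|\le C/(1+|x|)^2$. Let
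\begin{gather*}
A=\{\ell+1,\dots,2\ell\}\times\{0,\dots,\ell-1\}^2,\\
\nu(x)=\frac1{G(0)}\Big(G(x)-\ell^{-3}\sum_{z\in A}G(x-z)\Big).
\end{gather*}
The subtracted average is at most $C/\ell$ everywhere, and its gradient is at most $C/\ell^2$. Thus $|\nu|\le1$, $\nu(0)\ge3/4$, and $|\nabla\nu(x)|\le C/\ell^2$ for $|x|\ge\ell$. For $|x|\ge8\ell$, the bound on $\nabla G$ gives $|\nu(x)|\le C\ell/|x|^2$. It follows that $\sum_x\nu(x)^2\le C\ell$.

Put $\nu_y(x)=\nu(x-y)$, and let $Y$ consist of the $y\in\cS_0$ with $y_1\bmod2w\in[w/4,w/2]$. Then $|Y|\ge cN$. So we may take $m=cN/\ell$, which is at least a constant times $N^{5/6}\eps^{-1/4}$.

It remains to choose the medium for $f_y$. Let $x_1^*$ be the first coordinate of the first sheet beyond $y$ in the direction $e_1$. The \emph{tube} consists of the cells $x$ with
\[
y_1+\ell<x_1<x_1^*,\qquad0\le x_2-y_2,\ x_3-y_3<\ell.
\]
It contains $y+A$. On the tube put
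\[
b(x)=\frac{\eps\,\min\{\ell,\ x_1-y_1-\ell\}}{G(0)\,\ell^3},
\]
and put $b=0$ elsewhere. For $x$ in the tube, $f_0(x+e_1)-f_0(x)\ge w/(32D^2)$. Moreover $\eps/\ell^2\le4w/(C_1^2D^2)$. For large $C_1$ we therefore have, on the tube,
\[
f_y(x+e_1)-f_y(x)\ge\frac w{64D^2}\ge2b(x).
\]
For each $x$ in the tube, give the edge $\{x,x+e_1\}$ the symmetric rate
\[
1-\frac{b(x)}{f_y(x+e_1)-f_y(x)}\in[1/2,1].
\]
All other rates are $1$. The source that sustains $f_y$ is then
\[
q(x)=D^{-2}f_y(x)-\Delta f_y(x)+b(x)-b(x-e_1).
\]
On $\mathbb Z^3$ we have $-\Delta\nu_y=(\mathbf 1_{\{y\}}-\ell^{-3}\mathbf 1_{y+A})/G(0)$. The negative part of $-\eps\Delta\nu_y$ is cancelled exactly by $b(x)-b(x-e_1)$. Outside $y+A$, this difference is nonzero only on the sheet $x_1=x_1^*$, where it is at least $-w/(128D^2)$. The term $\eps\nu_y/D^2$ and the edges missing at the boundary of $\cS$ contribute at least $-C\eps/D^2$, because $y$ and $y+A$ are at distance at least $D/8$ from the boundary. By \eqref{eq:slack}, $q\ge0$ for small $\eps$. So $f_y$ is admissible.

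\emph{Dimensions four and higher.} Let $G_D=(D^{-2}-\Delta)^{-1}$ on $\cS$. Take $f_0=0$, $Y=\cS$ and $\nu_y=G_D(\cdot,y)/G_D(y,y)$. The maximum principle gives $0\le\nu_y\le1$, and $f_y$ is admissible with a single source. Also $G_D(y,y)\ge1/(2d+1)$. The orthonormal cosine eigenfunctions of $-\Delta$ are indexed by $k\in\{0,\dots,D-1\}^d$. Their squares are at most $2^d/N$, and their eigenvalues are at least $4|k|^2/D^2$. Hence
\begin{equation}\label{eq:green}
\sum_yG_D(x,y)^2\le2^dD^{4-d}\sum_k(1+4|k|^2)^{-2}.
\end{equation}
For $d\ge4$ this is at most $C\log N$, so we may take $m=cN/\log N$. \hfill$\blacksquare$

\begin{remark}
For $d=3$ the right side of \eqref{eq:green} is at most $CD$. So even one source in a known medium forces regret $c\min\{K,N^{1/3}\sqrt K\}$. If sources of both signs were allowed, then $f_0=0$ and $\nu_y=\mathbf 1_{\{y\}}$ would force regret $c\min\{K,\sqrt{NK}\}$ in every dimension.
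\end{remark}

\subsection{Proof of Theorem~\ref{thm:plane}}\label{app:plane}
The left side of \eqref{eq:star} is increasing in $\eps$ and the right side is nonincreasing. So $\eps_\star$ is the smaller of the solutions of $T\eps^2=s(1+V/\eps)$ and $T\eps^3=1+V/\eps$. This gives the closed form.

Put $n=1+\lfloor V/\eps_\star\rfloor$. By \eqref{eq:star},
\begin{equation}\label{eq:n}
\frac\mu{I\eps_\star^2}\le\frac Kn\le\frac{2\mu}{I\eps_\star^2},\qquad\frac Vn\le\eps_\star\le\frac1\mu.
\end{equation}
If $\mu\ge I$, then $\eps_\star\le1$ and $n\le K$. In every epoch $P\le3+U^2$, so $M(\eps_\star)=\mathcal O(\mu)$. Summing \eqref{eq:upper} over the epochs gives
\[
\E R_K=\widetilde{\mathcal O}\big(n\mu/\eps_\star+T\eps_\star+TV/n\big)=\widetilde{\mathcal O}(T\eps_\star).
\]
This proves the first statement.

For the second, take $\kappa\equiv1$ and $\gamma\equiv1$. Let $m$ be the largest power of $9$ not exceeding $\mu$, so that $m\ge16I$. Put $B=\lfloor K/n\rfloor$ and $\eps=c_1\eps_\star/\log N$ with a small constant $c_1$. By \eqref{eq:n},
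\begin{equation}\label{eq:par}
B\ge32,\qquad IB\eps^2\le m/64.
\end{equation}

\emph{Steady fields.} Divide $\cS$ into $m$ equal square blocks. Their side is odd and at least $3$. Let $Y=\{y_1,\dots,y_m\}$ be their centers. Let $h_i$ solve $(N^{-1}-\Delta)h_i=0$ off $Y$, with $h_i=\mathbf 1_{\{y_i\}}$ on $Y$. By the maximum principle, $h_i\ge0$ and $0<H:=\sum_ih_i\le1$.

Consider the problem that defines $H$, posed on one block with reflecting boundary. Its solution has the symmetries of the square. Its copies therefore agree across every edge joining two blocks, and by uniqueness they form $H$. So $(N^{-1}-\Delta)H=\sigma\mathbf 1_Y$ for a constant $\sigma$, and for any block $A$,
\[
\sigma=\frac1N\sum_AH=\cE_A(H)+\frac1N\sum_AH^2.
\]
If $\min_AH\le1/2$, Lemma~\ref{lem:res} gives $\sigma\ge c/\log N$. Otherwise $\sigma\ge1/(4m)$. Since $\eps_\star\le1/m$, for small $c_1$ we have $\eps\le\sigma/12\le1/12$.

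Off $Y$ we have $\Delta H>0$. So the largest value $1-a$ of $H$ off $Y$ is taken next to a center, and by symmetry at all four of its neighbors. Thus $\sigma=N^{-1}+4a$, and also $\sigma\ge N^{-1}(1+4(1-a))$. These relations give $a\ge1/(N+1)$ and $\sigma\le6a$. Hence $H\le1-\sigma/6$ off $Y$.

For $\xi\in\{0,1\}^m$ put
\[
f_\xi=\tfrac12H+\eps\sum_i\xi_ih_i.
\]
Its source $(N^{-1}-\Delta)f_\xi$ vanishes off $Y$ and is at least $\sigma/2-4\eps\ge0$ on $Y$. Moreover,
\begin{equation}\label{eq:arms}
f_\xi(y_i)=\tfrac12+\eps\xi_i,\qquad f_\xi\le\tfrac12\ \text{ off }Y.
\end{equation}

\emph{Dynamics.} Draw vectors $\xi^1,\dots,\xi^n$ with independent Bernoulli entries of mean $I/m\le1/16$. Let $\bar\phi(t)$ start at $f_{\xi^1}$. For $b=1,\dots,n-1$, let it move linearly from $f_{\xi^b}$ to $f_{\xi^{b+1}}$ during $[bB,bB+1]$, and let it be constant at other times. Use the source $q_t=(N^{-1}-\Delta)\bar\phi(t)$ and the initial field $f_{\xi^1}$. This source is nonnegative and has at most $m\le s$ nonzero entries.

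With $\mathcal L=N\Delta-1$, the solution of \eqref{eq:model} is
\begin{equation}\label{eq:duh}
\phi(t)=\bar\phi(t)-\int_0^te^{(t-u)\mathcal L}\dot{\bar\phi}(u)\,du.
\end{equation}
The matrix $e^{t\mathcal L}$ is nonnegative with row sums $e^{-t}$, and $\|\dot{\bar\phi}\|_\infty\le\eps$. Thus $\phi\le1/2+2\eps\le1$, and $\phi\ge0$ because $q_t\ge0$.

Consider a transition with increment $\psi$ that starts at time $t_0$. At time $t_0+t$ it contributes $(1-e^{t\mathcal L})\psi$ to $\dot\phi$ if $0<t<1$, and $(e^{(t-1)\mathcal L}-e^{t\mathcal L})\psi$ if $t>1$. It therefore adds at most $4\eps$ to the variation. The total is at most $4\eps(n-1)\le V$, so every environment drawn belongs to the class.

By \eqref{eq:duh}, at the $j$-th step of epoch $b$ we have $\|\phi_k-f_{\xi^b}\|_\infty\le\eps e^{1-j}$. Evaluating the regret of this epoch on $f_{\xi^b}$ therefore changes it by at most $4I\eps$.

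\emph{Information.} Fix an epoch $b$, and write $\xi=\xi^b$. Changing $\xi_i$ from $0$ to $1$ does not affect earlier epochs. At a step $k$ of this epoch it adds $\eps\psi_{i,k}$ to the field, where $\psi_{i,k}=h_i-G_kh_i$. By \eqref{eq:duh}, $G_k$ is a nonnegative matrix with row sums at most $1$ that does not depend on $i$, and $G_k=0$ in the first epoch. Hence
\[
\sum_i\psi_{i,k}(x)^2\le H(x)+(G_kH)(x)\le2.
\]
Let $W_i$ be the sum of $\psi_{i,k}(x)^2$ over all measurements $(k,x)$ of the epoch. Let $T_i\le B$ be the number of its steps at which $y_i$ is occupied. Then $\sum_iW_i\le2IB$ and $\sum_iT_i\le IB$.

Consider the joint law of the other labels and the history up to the end of the epoch. Its relative entropy given $\xi_i=0$, with respect to the same law given $\xi_i=1$, is
\[
\tfrac12\eps^2\,\E[W_i\mid\xi_i=0]\le\eps^2\,\E W_i.
\]
Pinsker's inequality gives
\[
\E[T_i\mid\xi_i=1]\le2\E T_i+B\eps\sqrt{\E W_i/2}.
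\]
Multiply by $I/m$ and sum over $i$. By the Cauchy-Schwarz inequality and \eqref{eq:par},
\[
\E\sum_i\xi_iT_i\le IB\Big(\frac{2I}m+\eps\sqrt{\frac{IB}m}\Big)\le\frac{IB}4.
\]
By \eqref{eq:arms}, the expected reward of the team on $f_\xi$ is at most $IB/2+\eps IB/4$.

Let $|\xi|=\sum_i\xi_i$. The best reward on $f_\xi$ is $IB/2+\eps B\min\{I,|\xi|\}$. Since $|\xi|$ has mean $I$ and variance at most $I$,
\[
\E\min\{I,|\xi|\}=I-\tfrac12\E\big||\xi|-I\big|\ge I/2.
\]
So each epoch has expected regret at least $\eps IB/4-4I\eps\ge\eps IB/8$. Steps after the last epoch have nonnegative regret, and $nB\ge K/2$. The total is at least $\eps T/16$, which proves the theorem. \hfill$\blacksquare$

\end{document}
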